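# THE PRICE OF EXACT EQUIVARIANCE IN DEEPONETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Deep Operator Network (DeepONet) reads $m$ linear measurements of an input field and returns a combination of $p$ trunk functions. Exactly equivariant DeepONets are known to be universal, but the known theorem does not say how much larger $m$ and $p$ must become when symmetry is imposed. We determine this price for compact groups. For invariant Gaussian inputs and any $\kappa>1$, every DeepONet can be converted into an exactly equivariant one with at most $\kappa m$ measurements and rank at most $\kappa p$. The root-mean-square error against every equivariant operator grows by at most the factor $\sqrt{\kappa/(\kappa-1)}$, and this constant is optimal. For the uniform error on a Hilbert ball and $\kappa\ge2$, the optimal factor has order $1+\log m/\log\kappa$. The bounds require no smoothness of the operator and do not depend on the group. For general compact input sets the bound on the rank persists, while no bound on the number of measurements is possible.

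## 1 INTRODUCTION

Operator learning replaces repeated numerical solves by a trained map between function spaces. In a DeepONet (Chen & Chen, 1995; Lu et al., 2021), this map has the form

$$\mathcal N(u)=\sum_{j=1}^p b_j\big(\ell_1(u),\dots,\ell_m(u)\big)\,\tau_j, \tag{1.1}$$

where the $\ell_i$ are linear measurements, $b$ is the branch, and the $\tau_j$ are trunk functions. The numbers $m$ and $p$ limit the accuracy however expressive the branch may be (Lanthaler et al., 2022).

Many solution operators commute with a compact group $G$. Anonymous (2027) builds this symmetry into (1.1) by requiring the observation, branch, trunk, and fusion to transform compatibly. Theorem 2.1 of that paper shows that these conditions imply equivariance. Its approximation theorem (Theorem 2.3, made precise in Theorems B.3–B.5) shows that such models approximate continuous equivariant operators on compact invariant sets. The observation and output spaces are found by compactness, and their dimensions are not controlled. These spaces must be invariant, and the rotations of a single sensor can span an infinite-dimensional space. The theorem therefore leaves open whether an operator with a small ordinary DeepONet also has a small equivariant one.

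Other work on the cost of symmetry addresses different questions. Averaging a model over $G$ does not increase its error (Elesedy & Zaidi, 2021; Yarotsky, 2022), but it can multiply $m$ and $p$ by $|G|$, or make them infinite. Tahmasebi & Weber (2026) show that exact symmetry by averaging can require every element of a finite group. Siegel et al. (2026) prove that several equivariant architectures match the rates of ordinary networks over Hölder classes on finite-dimensional domains. Those rates concern the worst member of a class, whereas we compare the two kinds of model on each individual operator. Results on almost invariant subspaces (Weinstein, 2000; Kazhdan & Polishchuk, 2021) assume that a subspace is close to its translates, which we do not assume. Gradient-based reduction of Gaussian inputs (Zahm et al., 2020) controls the error through derivatives of the target, rather than through the error of a competing model.

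Our construction adapts the log-determinant method behind radial isotropic position (Tyler, 1987; Barthe, 1998; Forster, 2002; Hardt & Moitra, 2013). Its Gaussian consequence extends a linearized Brascamp–Lieb inequality (see Courtade, 2024). The bound on the output rank alone is elementary, and close to the classical trace argument for widths (Ismagilov, 1968). The main difficulty is the observation, which is followed by an arbitrary nonlinear map.

**Contributions.**

1. We convert any DeepONet with invariant Gaussian inputs into an exactly equivariant one, with the optimal trade-off between size and error. Doubling $m$ and $p$ costs at most a factor $\sqrt2$.
2. We deduce a stable converse to the equivariance theorem of Anonymous (2027).
3. We prove uniform versions, which contain the earlier universal approximation theorem and add bounds on the size.
4. We give matching lower bounds, using point sensors and the groups $\mathrm{SO}(3)$ and $\mathrm O(2)$.

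Section 2 states the upper bounds and describes the construction. Section 3 states the lower bounds, and Section 4 discusses their scope. The appendices contain the background and all proofs.

## 2 EQUIVARIANT DEEPONETS OF PRESCRIBED SIZE

### 2.1 Models and Their Sizes

Let $G$ be a compact Hausdorff group with Haar probability measure $dg$. All Hilbert spaces are real and separable, and carry strongly continuous orthogonal representations, written $x\mapsto gx$. Let $X$ and $Y$ be the input and output Hilbert spaces. A map $\mathcal F$ is *equivariant* if $\mathcal F(gu)=g\mathcal F(u)$. An *intertwiner* is a bounded equivariant linear map.

A *DeepONet of size $(m,p)$*, with $m,p\ge1$, is a map (1.1) with $\ell_i\in X^*$, $\tau_j\in Y$, and $b$ Borel. This includes point sensors when $X$ is a sufficiently regular Sobolev space.

An *equivariant DeepONet of size $(m',p')$* is a composition $B\circ\mathcal O$, where

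- $\mathcal O:X\to V_{\rm obs}$ is an intertwiner and $\dim V_{\rm obs}\le m'$;
- $V_B\subset Y$ is an invariant subspace and $\dim V_B\le p'$;
- the branch $B:V_{\rm obs}\to V_B$ is Borel and equivariant.

This is the form used in Theorem B.5 of Anonymous (2027). When $V_B$ consists of continuous fields, evaluation at the query point is an equivariant operator-valued trunk, so the compatibility conditions (2.2) of that paper hold. For $\kappa>1$, set

$$c_\kappa=\sqrt{\frac{\kappa}{\kappa-1}},\qquad \Lambda=1+\frac{\log m}{\log\kappa}.$$

### 2.2 Gaussian Inputs

Let $\gamma$ be a centered $G$-invariant Gaussian measure on $X$, such as the law of an isotropic random field on the sphere. Write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma;Y)$. Our main result is the following.

**Theorem 2.1 (Conversion in mean square).** *Let $\mathcal N\in L^2(\gamma;Y)$ be a DeepONet of size $(m,p)$, and let $\kappa>1$. There is an equivariant DeepONet $\mathcal N^\sharp$ of size $(\kappa m,\kappa p)$ such that*

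$$\|\mathcal F-\mathcal N^\sharp\|_\gamma\le c_\kappa\,\|\mathcal F-\mathcal N\|_\gamma$$

*for every equivariant $\mathcal F\in L^2(\gamma;Y)$. If the branch of $\mathcal N$ is a polynomial of degree at most $R$, so is that of $\mathcal N^\sharp$. In general, the new branch may be replaced by an equivariant polynomial at an arbitrarily small additional error.*

The conversion does not depend on $\mathcal F$. Now fix $\mathcal F$, and let $e(m,p)$ and $e_G(m,p)$ be the infimal errors of ordinary and equivariant DeepONets of size $(m,p)$. Then

$$e(2m,2p)\le e_G(2m,2p)\le\sqrt2\,e(m,p).$$

Thus each equivariant operator has the same algebraic approximation rates in the two classes.

The theorem also shows that the compatibility conditions are necessary for equivariance, up to a change of factorization, and that this is stable.

**Corollary 2.1 (Stable converse).** *In Theorem 2.1, let*

$$\Delta^2=\int_G\int_X\|\mathcal N(gu)-g\mathcal N(u)\|^2\,d\gamma(u)\,dg.$$

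*Then $\|\mathcal N-\mathcal N^\sharp\|_\gamma^2\le\frac12(1+c_\kappa^2)\Delta^2$. If $\Delta=0$, then $\mathcal N$ agrees almost everywhere with an equivariant DeepONet of size $(m,p)$.*

### 2.3 Uniform Approximation

Write $\|\mathcal F\|_K=\sup_{u\in K}\|\mathcal F(u)\|$.

**Theorem 2.2 (Uniform conversion).** *Let $\mathcal N$ be a DeepONet of size $(m,p)$ with a continuous branch.*

1. *Let $K$ be the closed unit ball of $X$, and let $\kappa\ge2$. There is an equivariant DeepONet $\mathcal N^\sharp$ of size $(\kappa m,\kappa p)$, with a continuous branch, such that every equivariant $\mathcal F:K\to Y$ satisfies*
$$\|\mathcal F-\mathcal N^\sharp\|_K\le114\,\Lambda\,\|\mathcal F-\mathcal N\|_K.$$

2. *Let $K\subset X$ be compact and invariant, and let $\kappa>1$ and $\eta>0$. There is an equivariant DeepONet $\mathcal N^\sharp$ with a finite-dimensional observation, a polynomial branch, and rank at most $\kappa p$, such that every equivariant $\mathcal F:K\to Y$ satisfies*
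$$\|\mathcal F-\mathcal N^\sharp\|_K\le c_\kappa\|\mathcal F-\mathcal N\|_K+\eta.$$

Part 1 covers Sobolev balls and other invariant ellipsoids, by giving $X$ the norm that defines the ellipsoid. Part 2, combined with ordinary universality, recovers Theorem B.5 of Anonymous (2027); see Remark B.2.

### 2.4 The Balancing Construction

Let $U$ be the span of the measurements, and let $P_U$ be the orthogonal projection onto it. A natural attempt is to keep the eigenvectors of $\int gP_Ug^{-1}dg$ whose eigenvalues exceed $1/\kappa$. This fails, because averaging can tilt the retained directions slightly, and a nonlinear target can be sensitive to an arbitrarily small tilt (Remark B.1).

We instead construct an intertwiner $0\le T\le I$ of rank at most $\kappa m$ with a balancing property: the projections onto the translates of $(I-T)^{1/2}U$ have average at most $I/\kappa$. The range of $T$ supplies the new measurements. The resulting error bound passes to all tensor powers with the same constant, and the Hermite expansion then gives Theorem 2.1.

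For Theorem 2.2(1), we join each input to its projection onto the range of $T$ by $O(\Lambda)$ steps inside the ball. Each step is invisible to some translate of the original measurements.

## 3 EXTREMAL PROBLEMS

Table 3.1 lists the error factor in each setting and the problem that forces it. The constructions are given in Appendix C.

Table 3.1: The error factor for a $\kappa$-fold increase of $m$ and $p$

| Inputs | Error | Optimal factor | Extremal problem |
|---|---|---|---|
| Gaussian | root mean square | $\sqrt{\kappa/(\kappa-1)}$ | spherical harmonics, $\mathrm{SO}(3)$ |
| Hilbert ball, $\kappa\ge2$ | uniform | $\Theta(1+\log m/\log\kappa)$ | overlapping arcs, $\mathrm O(2)$ |
| General compact set or law | either | unbounded | single Fourier modes, $\mathrm O(2)$ |

**Theorem 3.1 (Sharpness).**

1. *For every $\kappa>1$, the constant $c_\kappa$ cannot be lowered in Theorem 2.1, even for $G=\mathrm{SO}(3)$ and point sensors. It cannot be lowered in Theorem 2.2(2) either.*
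2. *Let $\kappa\ge2$ and $m$ satisfy $\Lambda\ge44$. There is a Lipschitz $\mathrm O(2)$-invariant functional on a Hilbert ball that a DeepONet with at most $m$ point sensors, rank one, and a continuous branch approximates with uniform error at most $2$. Every equivariant DeepONet with $\dim V_{\rm obs}\le\kappa m$ has uniform error at least $\Lambda/66$.*
3. *For every $n\ge1$, there are a compact $\mathrm O(2)$-invariant set $K$, an invariant probability measure on $K$, and an invariant functional that a continuous DeepONet of size $(2,1)$ represents exactly on $K$. Every equivariant DeepONet with $\dim V_{\rm obs}\le n$ has uniform error at least $1/2$ and mean-square error at least $1/6$.*

When $\Lambda<44$, the factor in Theorem 2.2(1) is already bounded by an absolute constant.

## 4 DISCUSSION AND CONCLUSIONS

For Gaussian inputs, exact equivariance costs only constant factors in measurements, rank, and error, for every compact group and every square-integrable equivariant operator. Uniform accuracy on a Hilbert ball costs an additional logarithm, which cannot be removed. Some hypothesis on the inputs is necessary for any bound on the number of measurements.

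Two limitations should be noted. First, the new measurements are weighted averages of translates of the old ones. Like the observation in Theorem B.5 of Anonymous (2027), they need not be point evaluations. Second, we control the observation dimension, the rank and, in the Gaussian case, the polynomial degree. We do not bound the number of weights in a neural implementation of the branch. A comparison of weight counts is a natural next problem.

## REPRODUCIBILITY STATEMENT

No result depends on numerical computation. Appendix A states the external tools, and Appendices B and C contain the proofs.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A REQUISITE THEORY

### A.1 Representations

We use two consequences of the Peter–Weyl theorem for a representation $H$ (Folland, 1995, Chapter 5). First, there are finite-rank orthogonal projections $\Pi_n$ that commute with $G$ and converge strongly to $I$. Second, the projection onto a finite sum of isotypic components has the form $\int\chi(g)\,g\,dg$, where $\chi\in C(G)$ and the translates of $\chi$ span a finite-dimensional space.

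For a finite-dimensional subspace $U\subset H$, let $H_U$ be the closed span of its translates.

**Lemma A.1.** *Every vector in a finite-dimensional invariant subspace $E\subset H_U$ is a finite sum of vectors $\int\varphi(g)\,gx\,dg$ with $\varphi\in C(G)$ and $x\in U$.*

*Proof.* Choose a projection $\Pi=\int\chi(g)\,g\,dg$ as above that is the identity on $E$. For $h\in G$ and $x\in U$, we have $\Pi hx=\int\chi(gh^{-1})\,gx\,dg$. These vectors span a finite-dimensional space. That space is closed, so it contains $\Pi H_U\supset E$. □

### A.2 Gaussian Spaces

Suppose that $\gamma$ has full support. Let $\mathcal H$ be the closure of $X^*$ in $L^2(\gamma)$, with the action $(g\ell)(u)=\ell(g^{-1}u)$. The inclusion $X^*\to\mathcal H$ is an injective intertwiner. The Wiener–Itô decomposition (Janson, 1997, Chapters 2 and 4), tensored with $Y$, is an isometric isomorphism

$$L^2(\gamma;Y)\cong\bigoplus_{k\ge0}\mathrm{Sym}^k(\mathcal H)\otimes Y,\qquad \mathrm{Sym}^k(\mathcal H)\subset\mathcal H^{\otimes k}. \tag{A.1}$$

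It carries the action $(g\cdot\mathcal N)(u)=g\mathcal N(g^{-1}u)$ to the diagonal action on tensors.

Let $U\subset\mathcal H$ and $V\subset Y$ be finite-dimensional. The $V$-valued functions measurable with respect to $U$ correspond to $\bigoplus_k\mathrm{Sym}^k(U)\otimes V$. Among them, the polynomials of degree at most $R$ correspond to the terms with $k\le R$.

### A.3 A Trace Inequality

If $Q_1,\dots,Q_r$ are independent, identically distributed, bounded random symmetric matrices, then (Tropp, 2012, Lemma 3.4)

$$\mathbb E\operatorname{tr}e^{Q_1+\dots+Q_r}\le\operatorname{tr}\big[(\mathbb E\,e^{Q_1})^r\big]. \tag{A.2}$$

## B CONSTRUCTION AND PROOFS

Throughout this appendix, $\theta=1/\kappa$, so that $c_\kappa^2=(1-\theta)^{-1}$.

### B.1 Balancing a Subspace

**Lemma B.1.** *Let $U\subset H$ have dimension at most $m$. There is a self-adjoint intertwiner $T$, with $0\le T\le I$, $\operatorname{rank}T\le\kappa m$, and range in $H_U$, such that the orthogonal projection $P$ onto $(I-T)^{1/2}U$ satisfies*

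$$\int gPg^{-1}\,dg\le\theta I. \tag{B.1}$$

We say that such a $T$ *balances* $U$.

*Proof.* We may assume $H=H_U$ and afterwards extend $T$ by zero.

*Step 1: a regularized problem.* Let $H$ be finite-dimensional and $0<\delta<1$. We find a self-adjoint intertwiner $0\le M\le I$ with $\operatorname{rank}(I-M)\le\kappa m$ such that

$$\int\langle x-w_g,M(x-w_g)\rangle\,dg\ge(1-\theta)\langle x,Mx\rangle-\delta\|x\|^2 \tag{B.2}$$

for every $x\in H$ and every continuous family $w_g\in gU$.

If $U=0$, take $M=I$. Otherwise, let $\iota:U\to H$ be the inclusion, and let $M$ minimize

$$\Phi(M)=\log\det(\iota^*M\iota)-\theta\log\det M$$

over the compact convex set $\mathcal C$ of self-adjoint intertwiners with $\delta I\le M\le I$. The projection onto $M^{1/2}U$ is $P=M^{1/2}\iota(\iota^*M\iota)^{-1}\iota^*M^{1/2}$. Set

$$A=\int gPg^{-1}dg,\qquad \Gamma=M^{-1/2}(A-\theta I)M^{-1/2}.$$

The derivative of $\Phi$ along a self-adjoint intertwiner $D$ is $\operatorname{tr}\big(M^{-1/2}(P-\theta I)M^{-1/2}D\big)$. This equals $\operatorname{tr}(\Gamma D)$, because $M$ and $D$ commute with $G$.

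Split $\Gamma=\Gamma_+-\Gamma_-$ into its positive and negative parts. Let $M'\in\mathcal C$ equal $\delta I$ on the range of $\Gamma_+$ and $I$ on the orthogonal complement. Minimality gives

$$0\ge\operatorname{tr}\big(\Gamma(M-M')\big)=\operatorname{tr}\big(\Gamma_+(M-\delta I)\big)+\operatorname{tr}\big(\Gamma_-(I-M)\big).$$

A product of two positive semidefinite matrices has nonnegative trace, and it vanishes if its trace does. Hence $M\Gamma_+=\delta\Gamma_+$ and $M\Gamma_-=\Gamma_-$. It follows that

$$A-\theta I=M^{1/2}\Gamma M^{1/2}=\delta\Gamma_+-\Gamma_-.$$

Since $\Gamma_-$ vanishes on the range of $I-M$, we have $\langle x,Ax\rangle\ge\theta\|x\|^2$ on that range. Therefore

$$\theta\operatorname{rank}(I-M)\le\operatorname{tr}A\le m.$$

Also, $\delta\Gamma_+$ is the positive part of $A-\theta I$, so $\delta\Gamma_+\le I$. Consequently,

$$M^{1/2}(A-\theta I)M^{1/2}=\delta^2\Gamma_+-\Gamma_-\le\delta I.$$

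The vector $M^{1/2}w_g$ lies in the range of $gPg^{-1}$. The left side of (B.2) is therefore at least

$$\int\|(I-gPg^{-1})M^{1/2}x\|^2dg=\langle x,Mx\rangle-\langle x,M^{1/2}AM^{1/2}x\rangle,$$

and (B.2) follows.

*Step 2: passage to the limit.* For general $H$ and $n\ge2$, apply Step 1 to $\Pi_nU\subset\Pi_nH$ with $\delta=1/n$. Extend the resulting operator $M_n$ by zero. Since $\Pi_nw_g\in g\Pi_nU$, inequality (B.2) holds for $M_n$ on all of $H$.

A subsequence of $T_n=\Pi_n-M_n$ converges in the weak operator topology to a self-adjoint intertwiner $0\le T\le I$. Its rank is at most $\kappa m$, since the vanishing of the minors $\det(\langle x_i,T_ny_j\rangle)$ of order $\lfloor\kappa m\rfloor+1$ passes to the limit. By dominated convergence, (B.2) holds for $M=I-T$ with $\delta=0$.

Define $P$ and $A$ from this $M$. Using a linear right inverse of $M^{1/2}:U\to M^{1/2}U$, choose a continuous family $w_g\in gU$ with $M^{1/2}w_g=gPg^{-1}M^{1/2}x$. Then (B.2) reads $\langle y,Ay\rangle\le\theta\|y\|^2$ for $y=M^{1/2}x$. Such vectors are dense in $(\ker M)^\perp$, and $A$ vanishes on $\ker M$. This proves (B.1). □

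### B.2 Tensor Products

The constant in the next lemma does not depend on the number of factors.

**Lemma B.2.** *For $j=1,\dots,k$, let $T_j$ balance $U_j\subset H_j$, and put $\mathbf T=T_1\otimes\dots\otimes T_k$. For every $f\in H_1\otimes\dots\otimes H_k$ and every continuous family $n_g\in gU_1\otimes\dots\otimes gU_k$,*

$$\Big\|f-\mathbf T\int n_g\,dg\Big\|^2\le c_\kappa^2\int\|f-n_g\|^2dg.$$

*Proof.* Put $h_g=f-n_g$ and $\bar h=\int h_g\,dg$. Define

$$S_j=T_1^{1/2}\otimes\dots\otimes T_{j-1}^{1/2}\otimes(I-T_j)^{1/2}\otimes I\otimes\dots\otimes I.$$

Telescoping gives $\sum_jS_j^2=I-\mathbf T$.

Let $P_j$ be the projection from Lemma B.1. Let $P_{j,g}$ act as $gP_jg^{-1}$ on the $j$th factor and as the identity on the others. Then $S_jn_g$ lies in the range of $P_{j,g}$, and $\int P_{j,g}\,dg\le\theta I$. Hence

$$\int\|S_jh_g\|^2dg\ge\int\|(I-P_{j,g})S_jf\|^2dg\ge(1-\theta)\|S_jf\|^2.$$

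Summing over $j$ yields

$$\langle f,(I-\mathbf T)f\rangle\le c_\kappa^2\int\langle h_g,(I-\mathbf T)h_g\rangle\,dg. \tag{B.3}$$

The vector to be estimated equals $(I-\mathbf T)f+\mathbf T\bar h$. Its squared norm is

$$\langle f,(I-\mathbf T)f\rangle+\langle\bar h,\mathbf T\bar h\rangle-\langle f-\bar h,\mathbf T(I-\mathbf T)(f-\bar h)\rangle.$$

The last inner product is nonnegative. By Jensen's inequality, the middle one is at most $\int\langle h_g,\mathbf Th_g\rangle\,dg$. Adding (B.3) and using $c_\kappa\ge1$ completes the proof. □

### B.3 Gaussian Inputs

*(Proof of Theorem 2.1).* The support of $\gamma$ is a closed invariant subspace of $X$. We may work on it and precompose with its orthogonal projection, so assume that $\gamma$ has full support.

Let $T$ balance $U=\operatorname{span}\{\ell_i\}\subset\mathcal H$, and let $T_Y$ balance $V=\operatorname{span}\{\tau_j\}\subset Y$. Denote their ranges by $E$ and $V_B$. These are invariant subspaces of dimensions at most $\kappa m$ and $\kappa p$. The integrals in Lemma A.1 converge in $X^*$, so $E\subset X^*$. Thus

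$$\mathcal O:X\to V_{\rm obs}:=E^*,\qquad(\mathcal Ou)(\ell)=\ell(u),$$

is a surjective intertwiner.

Let $\mathcal N_k\in\mathrm{Sym}^k(U)\otimes V$ be the components of $\mathcal N$ in (A.1). Define

$$\mathcal N_k^\sharp=(T^{\otimes k}\otimes T_Y)\int g\mathcal N_k\,dg\ \in\ \mathrm{Sym}^k(E)\otimes V_B.$$

Since $\|\mathcal N^\sharp_k\|\le\|\mathcal N_k\|$, the sum $\mathcal N^\sharp=\sum_k\mathcal N_k^\sharp$ converges in $L^2(\gamma;Y)$.

If $\mathcal F$ is equivariant, its components $\mathcal F_k$ are invariant tensors. Lemma B.2, with $k+1$ factors, gives

$$\|\mathcal F_k-\mathcal N_k^\sharp\|^2\le c_\kappa^2\int\|\mathcal F_k-g\mathcal N_k\|^2dg=c_\kappa^2\|\mathcal F_k-\mathcal N_k\|^2.$$

Summing over $k$ proves the error bound.

It remains to identify the branch. Each $\mathcal N_k^\sharp$ equals $B_k\circ\mathcal O$ for a polynomial $B_k:V_{\rm obs}\to V_B$ of degree at most $k$. The tensor $\mathcal N_k^\sharp$ is invariant, so for each $g$ the equivariance identity for $B_k$ holds almost everywhere. By continuity and full support, it holds everywhere.

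The partial sums of $\sum_kB_k$ are thus equivariant polynomials converging in $L^2$. This proves both assertions about polynomial branches. In general, take a subsequence that converges almost everywhere. Let $B$ be its limit where the limit exists, and zero elsewhere. The set of convergence is invariant, so $B$ is an equivariant Borel map, and $\mathcal N^\sharp=B\circ\mathcal O$ almost everywhere. □

*(Proof of Corollary 2.1).* The average $\overline{\mathcal N}=\int g\cdot\mathcal N\,dg$ is the orthogonal projection of $\mathcal N$ onto the equivariant maps. Expanding the square gives

$$\Delta^2=\int\|\mathcal N-g\cdot\mathcal N\|_\gamma^2\,dg=2\|\mathcal N-\overline{\mathcal N}\|_\gamma^2.$$

By orthogonality and Theorem 2.1 with $\mathcal F=\overline{\mathcal N}$,

$$\|\mathcal N-\mathcal N^\sharp\|_\gamma^2=\|\mathcal N-\overline{\mathcal N}\|_\gamma^2+\|\overline{\mathcal N}-\mathcal N^\sharp\|_\gamma^2\le\tfrac12(1+c_\kappa^2)\Delta^2.$$

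If $\Delta=0$, choose $\kappa>1$ with $\kappa m<m+1$ and $\kappa p<p+1$. □

**Remark B.1.** Spectral thresholding cannot replace Lemma B.1. Let the symmetric group permute the blocks of a standard Gaussian vector $x\in(\mathbb R^2)^n$. Let $U$ be spanned by the direction $(1,1)$ in the first block and the direction $(1,0)$ in each other block. The invariant function $n^{-1/2}\sum_j\sin(tx_{j,1})$ is within $n^{-1/2}$ of a function of these measurements.

For fixed $\kappa$ and large $n$, thresholding the averaged projection retains one direction in each block, and that direction is not $(1,0)$. As $t\to\infty$, the conditional expectation given the retained directions tends to zero. The best error with these directions therefore tends to $1/\sqrt2$.

### B.4 Uniform Approximation

Identify the $\ell_i$ with vectors in $X$, and let $U$ be their span. Call an ordered pair $x,y$ in the unit ball a *step* if $x-y\perp gU$ for some $g\in G$.

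**Lemma B.3.** *Let $\kappa\ge2$, let $T$ balance $U$, and let $E$ be the range of $T$. Put $r=\lceil10\Lambda\rceil$. Every $u$ in the unit ball is joined to $P_Eu$ by at most $5r+1$ steps.*

*Proof. Choosing the translates.* Let $P$ be as in (B.1). Choose a finite-rank orthogonal projection $\Pi$ that commutes with $G$ and satisfies $\|P-\Pi P\Pi\|\le1/20$. Draw $g_1,\dots,g_r$ independently from Haar measure. On $\Pi X$, put $Q_i=g_i\Pi P\Pi g_i^{-1}$ and $S=\sum_iQ_i$.

The eigenvalues $a_j$ of $\mathbb EQ_1$ lie in $[0,\theta]$ and sum to at most $m$. Since $0\le Q_1\le I$, we have $\kappa^{Q_1}\le I+(\kappa-1)Q_1$. By (A.2), and then by convexity on $[0,\theta]$,

$$\mathbb E\operatorname{tr}(\kappa^S-I)\le\sum_j\big[(1+(\kappa-1)a_j)^r-1\big]\le\kappa m\big[(2-\theta)^r-1\big].$$

As $S\ge0$ and $\kappa m\ge1$, some outcome satisfies $\kappa^{\|S\|}\le\kappa m(2-\theta)^r$. For $\kappa\ge2$ we have $2-1/\kappa\le\kappa^{3/5}$, as one sees by checking $\kappa=2$ and comparing derivatives. Hence $\|S\|\le\Lambda+3r/5\le7r/10$. Fix this outcome. Then

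$$\sum_ig_iPg_i^{-1}\le\tfrac34rI.$$

*Decomposing vectors in $E^\perp$.* Let $R_i$ be the projection onto $(g_iU)^\perp$, and let $M=I-T$. Since $M^{1/2}$ is a contraction commuting with $G$,

$$\|R_ix\|=\operatorname{dist}(x,g_iU)\ge\|(I-g_iPg_i^{-1})M^{1/2}x\|.$$

Using also $M\ge I-P_E$, we obtain

$$\sum_i\|R_ix\|^2\ge\frac r4\langle x,Mx\rangle\ge\frac r4\|x-P_Ex\|^2. \tag{B.4}$$

For $z\in E^\perp$, this shows that the functional $(R_ix)_{i\le r}\mapsto\langle z,x\rangle$ is well defined and has norm at most $2\|z\|/\sqrt r$. Extend it to $\bigoplus_i(g_iU)^\perp$ with the same norm. The Riesz theorem and the Cauchy–Schwarz inequality then give

$$z=\sum_iz_i,\qquad z_i\perp g_iU,\qquad\sum_i\|z_i\|\le2\|z\|. \tag{B.5}$$

*Staying inside the ball.* Put $v=P_Eu$ and $s=\|u-v\|$, and assume $s>0$. By (B.4), some index $i_0$ has $\|R_{i_0}u\|\ge s/2$. Take the first step to

$$u'=u-\frac s2\,\frac{R_{i_0}u}{\|R_{i_0}u\|}.$$

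Then $\|u'\|^2\le1-s^2/4$ and $\|v\|^2\le1-s^2$. Thus every point of the segment $[u',v]$ has squared norm at most $1-s^2/4$.

Apply (B.5) to $v-u$, and add $u-u'$ to the term with index $i_0$. This writes $v-u'=\sum_iz_i$ with $z_i\perp g_iU$ and $\sum_i\|z_i\|\le5s/2$.

Cut $[u',v]$ into five equal pieces. Traverse each piece $[a,b]$ by adding the $r$ vectors $z_i/5$ in increasing order of $\langle a,z_i\rangle$. Every partial sum $w$ has $\|w\|\le s/2$. The numbers $\langle a,w\rangle$ form a convex sequence, so

$$2\langle a,w\rangle\le\max\{0,2\langle a,b-a\rangle\}\le\max\{0,\|b\|^2-\|a\|^2\}.$$

Therefore $\|a+w\|^2\le\max\{\|a\|^2,\|b\|^2\}+s^2/4\le1$. All $5r$ additions are steps. □

*(Proof of Theorem 2.2).* Let $T_Y$ balance $V=\operatorname{span}\{\tau_j\}$, and let $V_B$ be its range. The map

$$\overline{\mathcal N}(u)=\int g\mathcal N(g^{-1}u)\,dg$$

is continuous and equivariant on $X$. Put $\varepsilon=\|\mathcal F-\mathcal N\|_K$. For $v\in K$, the vector $n_g=g\mathcal N(g^{-1}v)\in gV$ is within $\varepsilon$ of $\mathcal F(v)$. Lemma B.2 with one factor gives

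$$\|\mathcal F(v)-T_Y\overline{\mathcal N}(v)\|\le c_\kappa\varepsilon,\qquad v\in K. \tag{B.6}$$

For part 1, take $E$ from Lemma B.3, and set $\mathcal O=P_E$ and $B=T_Y\overline{\mathcal N}|_E$. If $x,y\in K$ and $x-y\perp gU$, then $\mathcal N(g^{-1}x)=\mathcal N(g^{-1}y)$. Hence

$$\|\mathcal F(x)-\mathcal F(y)\|=\|\mathcal F(g^{-1}x)-\mathcal F(g^{-1}y)\|\le2\varepsilon.$$

Lemma B.3 and (B.6) at $v=P_Eu$ now yield

$$\|\mathcal F(u)-B(P_Eu)\|\le(10r+2+\sqrt2)\,\varepsilon\le(100\Lambda+14)\,\varepsilon\le114\Lambda\varepsilon.$$

For part 2, the projections $\Pi_n$ converge to $I$ uniformly on the compact set $K$. By continuity, $T_Y\overline{\mathcal N}\circ\Pi_n$ is within $\eta/2$ of $T_Y\overline{\mathcal N}$ on $K$ for large $n$. Take $\mathcal O=\Pi_n$.

By the Stone–Weierstrass theorem, some polynomial $q:\Pi_nX\to V_B$ is within $\eta/2$ of $T_Y\overline{\mathcal N}$ on the compact invariant set $\Pi_nK$. As in Yarotsky (2022), the average $B(z)=\int g\,q(g^{-1}z)\,dg$ is an equivariant polynomial with the same bound. Combining these estimates with (B.6) finishes the proof. □

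**Remark B.2.** Suppose that $\mathcal F$ is continuous on a compact $K$, and that $Y$ has a dense increasing family of finite-dimensional invariant subspaces $Y_n$. Polynomials in linear functionals are dense in $C(K)$, so ordinary DeepONets with trunks in some $Y_n$ approximate $\mathcal F$ arbitrarily well. The construction keeps $V_B\subset Y_n$, which recovers Theorem B.5 of Anonymous (2027). More generally, Lemma A.1 shows that the new trunk functions are weighted averages of translates of the old ones. For a continuous action on the spatial domain, continuous trunks therefore remain continuous.

## C EXTREMAL PROBLEMS: CONSTRUCTIONS AND PROOFS

### C.1 Spherical Harmonics

*(Proof of Theorem 3.1(1)).* Let $X=Y$ be a space of real spherical harmonics of one large degree on $\mathbb S^2$, and let $n$ be its dimension. Let $\gamma$ be the standard Gaussian measure and $\mathcal F$ the identity. Put $m=p=\lceil n/\kappa\rceil-1$.

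Choose $m$ linearly independent point evaluations, and let $U$ be the span of their representing vectors. Then $\mathcal N=P_U$ is a DeepONet of size $(m,p)$ with squared error $n-m$.

The representation is irreducible and $\kappa p<n$. Every equivariant DeepONet of size $(\kappa m,\kappa p)$ is therefore zero, and has squared error $n$. Finally, $n/(n-m)\to c_\kappa^2$ as $n\to\infty$.

For Theorem 2.2(2), let the signed permutations act on $\mathbb R^n$. Take $K=\{\pm e_1,\dots,\pm e_n\}$, $\mathcal F(u)=u$, and $p$ as above. By the Schur–Horn theorem, some orthogonal projection of rank $p$ has constant diagonal $p/n$. Its squared error is $1-p/n$ at every point of $K$. By irreducibility, every equivariant model of rank at most $\kappa p$ has error $1$. The ratio of the errors again tends to $c_\kappa$. □

### C.2 Overlapping Arcs

*(Proof of Theorem 3.1(2)).* Let $n=\lceil\kappa m\rceil$. Let $X$ be the space of real trigonometric polynomials of degree at most $n$ on $\mathbb R/\mathbb Z$, with the $L^2$ norm and the natural action of $\mathrm O(2)$. Let $K$ be its unit ball, and let $Y=\mathbb R$ carry the trivial action.

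Choose a power of two $q\in[284\kappa,568\kappa)$. Let $d$ be the largest integer with $q^{2d}\le n$. Since $q\le\kappa^{11}$, we have $d+1>\Lambda/22\ge2$. Hence $d\ge2$ and $d\ge\Lambda/33$. Put $\nu=q^d-1$, so that $d\le\nu\le\sqrt n$.

*The arcs.* We use the hyperplane construction of Singer (1938). Let $\omega$ generate the multiplicative group of $\mathbb F_{q^d}$. Let $D\subset\mathbb Z/\nu\mathbb Z$ consist of those $a$ for which $\omega^a$ lies in a fixed $\mathbb F_q$-linear hyperplane. Then $|D|=q^{d-1}-1\le\nu/q$. Translates of $D$ also correspond to hyperplanes, so any $d-1$ of them intersect. Set

$$J_0=\bigcup_{a\in D}\Big[\frac{a-1}\nu,\frac{a+1}\nu\Big],\qquad J=J_0\cup(-J_0).$$

Every image $gJ$ is a translate of $J$. If $b/\nu\le t<(b+1)/\nu$ for an integer $b$, then $J+t$ contains $[c/\nu,(c+1)/\nu]$ for every $c\in D+b$. Thus any $d-1$ images of $J$ share an arc of length $1/\nu$.

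*The sensors.* Place $k=\lceil70n/\nu\rceil$ distinct sensors in each of the arcs defining $J$. Their total number is at most

$$\frac{2\nu}q\cdot\frac{71n}\nu=\frac{142n}q\le m.$$

Suppose that $u,v\in K$ agree at the sensors, and put $w=u-v$. Then $\|w\|_\infty\le2\sqrt{2n+1}\le4\sqrt n$. Bernstein's inequality gives $\|w^{(k)}\|_\infty\le(2\pi n)^k\|w\|_\infty$. The Lagrange remainder formula on each arc, with $k!\ge(k/e)^k$ and $4\pi e<35$, yields

$$\max_J|w|\le\Big(\frac{4\pi en}{\nu k}\Big)^k\|w\|_\infty\le\eta:=4\sqrt n\,2^{-70\sqrt n}.$$

Note that $d\nu\eta\le n\eta\le1$.

*The functional.* Put $a_0(u)=\|u\|_\infty$, and for $1\le i\le d-1$ put

$$a_i(u)=\inf_{g_1,\dots,g_i\in G}\ \max_{g_1J\cap\dots\cap g_iJ}|u|.$$

Define the invariant Lipschitz functional

$$\mathcal F(u)=\sum_{i=0}^{d-1}\min\{1,\nu a_i(u)\}.$$

Let $u,v\in K$ agree at the sensors. Taking $g_{i+1}$ to be the identity shows that $a_{i+1}(v)\le a_i(u)+\eta$ for $0\le i\le d-2$. Hence

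$$\mathcal F(v)\le1+\mathcal F(u)+d\nu\eta\le\mathcal F(u)+2,$$

and the same holds with $u$ and $v$ exchanged. Let $U$ be the span of the vectors representing the sensors. Then $\mathcal N(u)=\mathcal F(P_Uu)$ is a continuous function of the sensor values, and $\|\mathcal F-\mathcal N\|_K\le2$.

*Equivariant observations.* Suppose that $\dim V_{\rm obs}\le\kappa m<\dim X$. The kernel of $\mathcal O$ is then a nonzero invariant subspace. The frequency spaces are pairwise inequivalent irreducible representations, so the kernel contains $u(x)=\cos2\pi jx\in K$ for some $0\le j\le n$.

On every arc of length $1/\nu$, we have $\max|u|\ge\sin(\pi/\nu)\ge2/\nu$. Thus $\mathcal F(u)=d$, whereas $\mathcal F(0)=0$. The model takes the same value at $u$ and at $0$, so its error is at least $d/2\ge\Lambda/66$. □

### C.3 Single Fourier Modes

*(Proof of Theorem 3.1(3)).* In the trigonometric polynomials of degree at most $n$, let

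$$K=\{0\}\cup\{x\mapsto\cos2\pi(jx-a):1\le j\le n,\ a\in\mathbb R/\mathbb Z\}.$$

Give mass $1/2$ to $0$, and distribute the remaining mass uniformly in $j$ and $a$. The invariant functional $\mathcal F(u)=2\|u\|^2$ equals $1$ on $K\setminus\{0\}$.

Fix an irrational $\xi$. No nonzero $u\in K$ vanishes at both $0$ and $\xi$. By compactness, $u(0)^2+u(\xi)^2\ge c>0$ on $K\setminus\{0\}$. Hence

$$\mathcal F(u)=\min\{1,(u(0)^2+u(\xi)^2)/c\}\qquad\text{on }K,$$

and the right side is a DeepONet of size $(2,1)$.

An intertwiner of rank at most $n$ vanishes on at least half of the $n$ inequivalent two-dimensional frequency spaces. An equivariant model with this observation therefore takes a single value $t$ at $0$ and on a set of mass at least $1/4$ where $\mathcal F=1$. Its uniform error is at least $1/2$. Its mean-square error is at least $t^2/2+(1-t)^2/4\ge1/6$. □
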